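# Follow the Leader is minimax beyond independent experts

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online learning; Prediction with expert advice; Follow the Leader; Expected regret; Dependent experts; Minimax algorithm

**Abstract.** We study prediction with expert advice when the loss vectors are i.i.d. over trials but the experts are dependent. Kotłowski proved that Follow the Leader (FL), run on binarized losses, is minimax for independent experts, and left the dependent case open. We first show that, for every number of experts and over all joint distributions on $[0,1]^K$, the worst-case expected regret of FL exceeds the minimax value by only $O(T^{-1/2})$. The exponent cannot be improved in general. We then show that, once the horizon $T$ is large enough, binarized FL is *exactly* minimax in three cases: any number of positively associated experts, three or four arbitrarily dependent experts, and any even number of experts following an Ising model. In each case we give a least favorable distribution. We also determine the minimax expected regret under arbitrary dependence, for every even $K$, up to a vanishing additive term.

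## 1. Introduction

A learner predicting with expert advice distributes its weight over $K$ experts in each of $T$ trials, and is judged by its *regret* against the expert that is best in hindsight [2,3]. Strategies with the optimal growth rate of the regret are well known. *Minimax* strategies, whose worst-case regret cannot be lowered at all, are known only in special cases.

One such case was found by Kotłowski [1]. If the losses are binary, i.i.d. over trials and *independent between experts*, then Follow the Leader (FL) is minimax for the expected regret, the pseudo-regret and the excess risk. The same holds for losses in $[0,1]$ after random rounding to $\{0,1\}$. For dependent experts, [1] solves the case in which exactly one expert is charged per trial, and reports a numerical example with $K=T=3$ in which FL is not minimax for the expected regret. It then asks which strategy is minimax for arbitrary joint distributions, and whether FL can be minimax when the cumulative losses are not a sufficient statistic.

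In this paper we take up both questions for the expected regret. We first drop independence altogether. For every fixed $K$, FL is minimax over all joint distributions up to an additive $O(T^{-1/2})$. Thus the minimax regret grows like $\sqrt T$, while the amount any strategy can save over FL tends to zero.

We then remove the additive term for all $T\ge T_0(K)$ in the last four cases of Table 1. The first of these, associated experts, contains independent experts for every $K$. In none of the four are the cumulative losses sufficient, so the second question has a positive answer. It also follows that the failure reported for three experts occurs at only finitely many horizons.

**Table 1.** Worst-case expected regret minus the minimax value.

| Dependence | Experts | Horizon | Strategy | Gap |
|---|---|---|---|---|
| none [1] | any $K$ | any | binarized FL | $0$ |
| arbitrary | any $K$ | any | FL or binarized FL | $O(T^{-1/2})$ |
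| associated | $K\ge3$ | $T\ge T_0$ | binarized FL | $0$ |
| arbitrary | $K=3$ | $T\ge T_0$ | binarized FL | $0$ |
| arbitrary | $K=4$ | $T\ge T_0$ | binarized FL | $0$ |
| Ising | even $K\ge4$ | $T\ge T_0$ | FL | $0$ |

The proof in [1] shows that FL is a best response to every symmetrized prior, which is false under dependence. We work from the other side of the game. When all experts have the same mean loss, all strategies have the same expected regret. It is therefore enough to show that such a distribution is the adversary's best response to FL.

Optimality of the empirically best choice goes back to the theory of selection procedures [4,5]. Related results are due to Stoye [6] for two treatments, and to Hartline, Johnsen and Li [7] for independent binary experts. Equal means are a standard device for lower bounds [2], and Abernethy et al. [8] express such bounds through Gaussian maxima. For a fixed number $K\ge3$ of arbitrarily dependent experts, the best earlier guarantee for FL that we know of in the literature is optimality up to a constant factor [1, Section 1].

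Sections 4.3 and 5 rely on the simplex mean width theorem from the recent preprint of Mulgund [9], whose equality case was also obtained by Su et al. [10]. The other results do not use it.

Section 2 fixes the notation. Section 3 treats arbitrary dependence, and Section 4 proves exact minimaxity. Section 5 computes the minimax regret for even $K$, and Section 6 lists what remains open.

## 2. Problem setting

### 2.1. Prediction with dependent experts

The loss vectors $\ell_1,\dots,\ell_T$ are drawn i.i.d. from a distribution $P$ on $[0,1]^K$, $K\ge2$. A strategy $\omega$ chooses probability vectors $w_t$ as functions of $\ell_1,\dots,\ell_{t-1}$. Its expected regret is
$$R_{\rm reg}(\omega,P)=\mathbb E\Big[\sum_{t=1}^T w_t\cdot\ell_t-\min_k\sum_{t=1}^T\ell_{t,k}\Big].$$
A strategy is *minimax* over a class $\mathcal P$ if it attains $\inf_\omega\sup_{P\in\mathcal P}R_{\rm reg}(\omega,P)$. We write $V_T$ for this value when $\mathcal P$ contains all distributions on $[0,1]^K$.

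Only differences between experts matter. Let $H=\{y\in\mathbb R^K:\sum_k y_k=0\}$, and let $x_t$ be the orthogonal projection of $-\ell_t$ onto $H$. Put
$$S_t=x_1+\dots+x_t,\qquad \mu=\mu(P)=\mathbb E x_1,\qquad \Sigma=\Sigma(P)=\operatorname{Cov}(x_1).$$
From now on $\ell$ and $x$ denote a single draw, $\ell_k$ and $x_k$ its coordinates, and $\max y=\max_k y_k$. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|$ is the $\ell^1$ norm of a measure on $\{0,1\}^K$. Constants $c,C>0$, and those in $O(\cdot)$, may depend on $K$ but not on $T$ or $P$.

### 2.2. Follow the Leader and fair distributions

Let $w(s)$ be the uniform distribution on $\operatorname{argmax}_k s_k$. FL plays $w(S_{t-1})$ in trial $t$, and its expected regret is
$$R_T(P)=\mathbb E\max S_T-\sum_{t=0}^{T-1}\mu\cdot\mathbb E\,w(S_t).\tag{1}$$
Call $P$ *fair* if $\mu=0$. Under a fair $P$, every strategy has expected regret $\mathbb E\max S_T=R_T(P)$. Hence
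$$V_T\ge W_T:=\sup_{P\text{ fair}}R_T(P).$$

*Binarized FL*, $\omega^{\rm bfl}$, replaces each loss independently by a Bernoulli variable with that mean and applies FL to the result [1]. Let $P^{\rm bin}$ be the law of a rounded loss vector. As in [1, Lemma 9],
$$R_{\rm reg}(\omega^{\rm bfl},P)\le R_T(P^{\rm bin}).\tag{2}$$
Independence of the experts plays no role here. The learner's expected loss is the same on both sides, and by Jensen's inequality rounding can only lower the expected loss of the best expert.

### 2.3. Gaussian approximation

Let $Z\sim N(0,\Sigma)$, and define the convex function $g_\Sigma(y)=\mathbb E\max(Z+y)$. We call $g(P)=g_\Sigma(0)$ the *width* of $P$. It equals the expected maximum of a centered Gaussian vector with the covariance of $\ell$.

Uniformly in $P$ and $y$,
$$\big|\mathbb E\max(S_t-t\mu+y)-\mathbb E\max(\sqrt t\,Z+y)\big|\le Ct^{1/3}.\tag{3}$$
This is Lindeberg's argument. The function $\lambda^{-1}\log\sum_k e^{\lambda s_k}$ is within $\lambda^{-1}\log K$ of $\max s$ and has third derivatives $O(\lambda^2)$. Replace the summands by Gaussians one at a time, and take $\lambda=t^{-1/3}$.

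We also need a Berry–Esseen bound that allows $\Sigma$ to be singular on $H$. Bounds of this kind are known in much greater generality [11,12]. Appendix A gives a short proof of the form we use.

**Lemma 1.** *If $\operatorname{Var}(x_i-x_j)\ge b>0$ for all $i\ne j$, then for all $t\ge1$ and all $y$,*
$$\big|\mathbb E\,w(S_t-t\mu+\sqrt t\,y)-\nabla g_\Sigma(y)\big|\le C_b/\sqrt t .$$

## 3. Arbitrary dependence

### 3.1. FL is minimax up to a vanishing term

**Theorem 2.** *For every $K$ there is a constant $C$ such that, for all $T$,*
$$W_T\le V_T\le\sup_P R_T(P)\le W_T+\frac{C}{\sqrt T},$$
*where the supremum is over all distributions on $[0,1]^K$. By (2), the same upper bound holds for binarized FL.*

Unequal means give FL something to learn. We measure what this costs the adversary by
$$J(v,\Sigma)=g_\Sigma(0)+g_\Sigma(v)-2\int_0^1 g_\Sigma(sv)\,ds,$$
which is nonnegative by convexity. The proof of the theorem needs two lemmas.

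**Lemma 3.** *(a) For every $P$,*
$$R_T(P)\le\sqrt T\,\big(g(P)-J(\sqrt T\mu,\Sigma)\big)+CT^{5/12}.$$
*(b) Under the assumption of Lemma 1,*
$$\Big|R_T(P)-\mathbb E\max(S_T-T\mu)+\sqrt T\,J(\sqrt T\mu,\Sigma)\Big|\le C_b\sqrt T\,|\mu| .$$

**Proof.** Let $\mu^*=\max\mu$ and $\phi(r)=g_\Sigma(r\mu)-r\mu^*$ for $r\ge0$. This function is convex, nonincreasing and nonnegative, and $\phi(0)=g(P)\le C$. Write $\phi'$ for its right derivative and put $I=-\int_0^T\phi'(\sqrt t)\,dt$. Substituting $t=r^2$ and integrating by parts gives
$$\sqrt T\phi(\sqrt T)+I=2\int_0^{\sqrt T}\phi(r)\,dr-\sqrt T\phi(\sqrt T)=\sqrt T\big(g(P)-J(\sqrt T\mu,\Sigma)\big).\tag{4}$$
In particular $I\le C\sqrt T$. By (1),
$$R_T(P)=(\mathbb E\max S_T-T\mu^*)+\sum_{t=0}^{T-1}a_t,\qquad a_t=\mu^*-\mu\cdot\mathbb E\,w(S_t),$$
and $0\le a_0\le|\mu|$.

(a) By (3), the first term is at most $\sqrt T\phi(\sqrt T)+CT^{1/3}$. Let $0<\eta\le\frac12$. Since $w(S_t)$ is a subgradient of $\max$ at $S_t$,
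$$-\eta t\,\mu\cdot w(S_t)\le\max(S_t-\eta t\mu)-\max S_t .$$
For $t\ge1$, (3) and the convexity of $\phi$ now give
$$a_t\le\frac{\phi((1-\eta)\sqrt t)-\phi(\sqrt t)}{\eta\sqrt t}+\frac{C}{\eta t^{2/3}}\le-\phi'\big((1-\eta)\sqrt t\big)+\frac{C}{\eta t^{2/3}}.$$
The function $-\phi'$ is nonnegative and nonincreasing, so
$$\sum_t a_t\le(1-\eta)^{-2}I+CT^{1/3}/\eta\le I+C\eta\sqrt T+CT^{1/3}/\eta .$$
Take $\eta=T^{-1/12}/2$ and use (4).

(b) By Lemma 1, for $t\ge1$ and $r\ge0$,
$$\mu\cdot\mathbb E\,w(S_t-t\mu+r\sqrt t\,\mu)-\mu^*=\phi'(r)+O(|\mu|/\sqrt t).$$
First take $r=\sqrt t$ and sum over $t$. As $\phi'$ is monotone and $O(|\mu|)$, we get $\sum_t a_t=I+O(\sqrt T|\mu|)$. Next take $t=T$, multiply by $\sqrt T$, and integrate over $r\in[0,\sqrt T]$:
$$\mathbb E\max S_T-T\mu^*-\mathbb E\max(S_T-T\mu)=\sqrt T\big(\phi(\sqrt T)-g(P)\big)+O(\sqrt T|\mu|).$$
Add the two estimates and use (4). □

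Call $\Sigma$ *competitive* if each coordinate of $Z$ is the unique maximum with positive probability. This forces $\operatorname{Var}(Z_i-Z_j)>0$ for $i\ne j$. The next lemma is proved in Appendix B.

**Lemma 4.** *If $\Sigma_0$ is competitive, there is $c=c(\Sigma_0)>0$ such that $J(v,\Sigma)\ge c\min(|v|^2,1)$ for all $v\in H$ and all $\Sigma$ in a neighborhood of $\Sigma_0$.*

**Proof of Theorem 2.** Only the last inequality needs proof, and we may assume that $T$ is large. The possible covariances form a compact set, so the width has a maximum $g^*$.

This maximum is attained by a fair distribution. Indeed, the equal mixture of the laws of $\ell$ and $\mathbf 1-\ell$ is fair and has covariance $\Sigma+\mu\mu^\top$, so its width is at least $g(P)$. By (3),
$$|W_T-g^*\sqrt T|\le CT^{1/3}.\tag{5}$$

Every maximizing covariance is competitive. Otherwise, some expert could be deleted without changing the width, and replacing it by an independent fair coin would strictly increase the width. By compactness there is $\delta>0$ such that Lemmas 3(b) and 4 apply, with uniform constants, whenever $g(P)\ge g^*-\delta$.

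Put $v=\sqrt T\mu$. If $g(P)<g^*-\delta$ or $|v|\ge1$, then $g(P)-J(v,\Sigma)\le g^*-c$. Lemma 3(a) and (5) then give $R_T(P)<W_T$.

In the remaining case, the vector $(\ell+\mu+|\mu|\mathbf 1)/(1+2|\mu|)$ lies in $[0,1]^K$. The projection of its negative is $(x-\mu)/(1+2|\mu|)$, so its law is fair. Therefore
$$\mathbb E\max(S_T-T\mu)\le(1+2|\mu|)W_T\le W_T+C|v| .$$
By Lemmas 3(b) and 4,
$$R_T(P)\le W_T+C|v|-c\sqrt T\,|v|^2\le W_T+\frac{C^2}{4c\sqrt T}.\qquad\square$$

### 3.2. The exponent is sharp for plain FL

Let $K=2$. On binary losses, the regret of FL is half the number of trials that start with a tie and break it. Let $u_t$ be the probability that the simple symmetric random walk is at zero at time $t$. A $\pm1$ walk with step mean $m$ is at zero with probability $u_t(1-m^2)^{t/2}\le u_t$.

Discarding the trials with equal losses, we obtain $R_T(P)\le\frac12\sum_{t=0}^{T-1}u_t$ for every binary $P$. Equality holds for the fair distribution on $\{(0,1),(1,0)\}$. By (2), $V_T=\frac12\sum_{t=0}^{T-1}u_t$.

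We now exploit the ties as in [1, Section 5.2]. Let $\ell=(\epsilon,1)$ with probability $(1+m)/2$, and $\ell=(1,0)$ otherwise. Every tie after the start is resolved in favor of the worse expert, at an extra cost tending to $m/2$ as $\epsilon\to0$. The regret thus tends to
$$\frac12+\frac{1+m}{2}\sum_{t=1}^{T-1}u_t(1-m^2)^{t/2}.$$
For $m=1/(2T)$ and $T\ge3$ we have $(1+m)(1-m^2)^{T/2}\ge1+1/(4T)$. Hence
$$\sup_P R_T(P)-V_T\ge\frac1{8T}\sum_{t=1}^{T-1}u_t\ge\frac c{\sqrt T}.$$

## 4. Exact minimaxity

A distribution is *associated* [13] if $\operatorname{Cov}(f(\ell),h(\ell))\ge0$ for all bounded, coordinatewise nondecreasing $f,h$. This covers independent experts. It also covers experts whose losses are nondecreasing functions of shared independent factors, such as the difficulty of an instance.

An *Ising model* is a distribution on $\{0,1\}^K$ of the form $P(\ell)\propto\exp(\sum_{i\le j}\theta_{ij}\ell_i\ell_j)$, or a limit of such distributions. The $\theta_{ij}$ are arbitrary real numbers.

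**Theorem 5.** *Let $K\ge3$, and let $\mathcal P$ and $Q$ be as in one of the following cases.*

*(a) $\mathcal P$ consists of all associated distributions on $[0,1]^K$. Under $Q$ the experts are i.i.d. Bernoulli$(p)$, with $p$ chosen to maximize $R_T$.*

*(b) $K=3$ and $\mathcal P$ consists of all distributions on $[0,1]^3$. Under $Q$ a uniformly chosen expert gets loss $0$ and the others get loss $1$.*

*(c) Either $K=4$ and $\mathcal P$ consists of all distributions on $[0,1]^4$, or $K$ is even and $\mathcal P$ consists of all Ising models. Here $Q=U$, the uniform distribution on binary vectors with $K/2$ ones.*

*There is $T_0=T_0(K)$ such that for all $T\ge T_0$,*
$$\sup_{P\in\mathcal P}R_{\rm reg}(\omega^{\rm bfl},P)=\inf_\omega\sup_{P\in\mathcal P}R_{\rm reg}(\omega,P)=R_T(Q).$$
*Moreover, FL is minimax over the binary distributions in $\mathcal P$.*

Each class is closed under binarization. In case (a), the rounded losses can be written as $\mathbb 1\{\ell_k+\zeta_k>1\}$ with independent uniform $\zeta_k$. Association is preserved by adjoining independent variables and by applying nondecreasing maps [13].

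Since $Q$ is fair, (2) reduces the theorem to showing that $Q$ maximizes $R_T$ over the binary members of $\mathcal P$. All distributions in the rest of this section are binary.

For an exact result we need an approximation whose error vanishes as $P$ approaches the candidate maximizer. Let $\bar P$ be the average of $P$ over all permutations of the experts, and call $P$ *exchangeable* if $P=\bar P$. An exchangeable distribution is fair. If its width is positive, its covariance is a positive multiple of the identity on $H$, and hence competitive. Put
$$\Delta(P,Q)=\|\bar P-Q\|+\|P-\bar P\|^2 .$$
The next lemma is proved in Appendix C.

**Lemma 6.** *Let $K\ge3$ and let $Q^*$ be exchangeable with $g(Q^*)>0$. Suppose that, along a sequence $T\to\infty$, we have $P_T\to Q^*$, $Q_T\to Q^*$ with $Q_T$ exchangeable, and $v_T=\sqrt T\mu(P_T)\to0$. Then*
$$\frac{R_T(P_T)-R_T(Q_T)}{\sqrt T}=g(P_T)-g(Q_T)-J(v_T,\Sigma(P_T))+o\big(\Delta(P_T,Q_T)+|v_T|^2\big).$$

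This reduces exact minimaxity to a property of the width alone.

**Lemma 7.** *Let $K\ge3$ and let $\mathcal Q\subseteq\mathcal P$ be compact classes, with all members of $\mathcal Q$ exchangeable. Assume that:*

*(i) the maximum of $g$ over $\mathcal P$ is positive and is attained only in $\mathcal Q$;*

*(ii) for every $P\in\mathcal P$ close enough to the set of maximizers, there is $Q\in\mathcal Q$ with*
$$g(Q)-g(P)\ge c\,\Delta(P,Q)-C|\mu(P)|^2 .$$

*Then $\max_{\mathcal P}R_T=\max_{\mathcal Q}R_T$ for all large $T$.*

**Proof.** Suppose that $P_T\in\mathcal P$ and $R_T(P_T)>\max_{\mathcal Q}R_T$ for infinitely many $T$. By (i) and (3), the right side is at least $\sqrt T\max_{\mathcal P}g-CT^{1/3}$. Lemma 3(a) then forces $g(P_T)\to\max_{\mathcal P}g$ and $J(v_T,\Sigma(P_T))\to0$.

Along a subsequence, $P_T$ tends to a maximizer $Q^*\in\mathcal Q$, and Lemma 4 gives $v_T\to0$. Take $Q_T$ from (ii). Since $g(Q_T)\le\max_{\mathcal P}g$, we have $\Delta(P_T,Q_T)\to0$, so $Q_T\to Q^*$. Combining (ii) with Lemmas 4 and 6, and using $|\mu(P_T)|^2=|v_T|^2/T$, we get
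$$\frac{R_T(P_T)-R_T(Q_T)}{\sqrt T}\le-(c-o(1))\big(\Delta(P_T,Q_T)+|v_T|^2\big)\le0$$
for large $T$. This is a contradiction. □

We prove Theorem 5 by checking (i) and (ii) in each case. The expected maximum of a centered Gaussian vector depends only on the array $D_{ij}=\operatorname{Var}(Z_i-Z_j)$, and we denote it by $G(D)$. These arrays form a convex set, on which $G$ is nondecreasing by the Sudakov–Fernique inequality [14].

The function $G$ is symmetric, homogeneous of degree $\frac12$, and smooth near each positive constant array. At such an array its partial derivatives are therefore equal and positive.

We write $d_{ij}=P(\ell_i\ne\ell_j)$, so that $g(P)=G(D)$ with $D_{ij}=d_{ij}-(\mu_i-\mu_j)^2$.

### 4.1. Associated experts

**Proof of Theorem 5(a).** The binary associated distributions form a compact set. Let $\mathcal Q$ consist of the i.i.d. Bernoulli laws. Put $p_k=\mathbb E\ell_k$ and $\kappa=\sum_{i<j}\operatorname{Cov}(\ell_i,\ell_j)$, and let $P^\otimes$ be the product of the marginals of $P$.

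Newman's inequality [15] states that associated variables satisfy
$$\Big|\mathbb Ee^{\mathrm i\xi\cdot\ell}-\prod_k\mathbb Ee^{\mathrm i\xi_k\ell_k}\Big|\le\sum_{i<j}|\xi_i\xi_j|\operatorname{Cov}(\ell_i,\ell_j),\qquad\xi\in\mathbb R^K.$$
Taking $\xi\in\{0,\pi\}^K$ and inverting the Fourier transform on the cube gives $\|P-P^\otimes\|\le C\kappa$.

All covariances are nonnegative, so
$$D_{ij}=p_i(1-p_i)+p_j(1-p_j)-2\operatorname{Cov}(\ell_i,\ell_j)\le\tfrac12 .$$
Along the segment from $D$ to the constant array $\frac12$, the function $G$ is nondecreasing. Unless the segment is a single point, $G$ is strictly increasing near its end. Hence a maximizer has all $p_k=\frac12$ and $\kappa=0$, so it is the uniform distribution. This proves (i).

For $P$ near the uniform distribution, positivity of the partial derivatives gives $g(P)\le g(P^\otimes)-c\kappa$. Let $Q$ be i.i.d. Bernoulli$(\bar p)$, where $\bar p$ is the average of the $p_k$, and note that $p_k-\bar p=-\mu_k$. Both $g(P^\otimes)$ and $\overline{P^\otimes}$ are smooth symmetric functions of $(p_1,\dots,p_K)$. Their linear terms in $\mu$ therefore vanish, and they differ from $g(Q)$ and $Q$ by $O(|\mu|^2)$. Also $\|P^\otimes-Q\|\le C|\mu|$. It follows that
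$$g(Q)-g(P)\ge c\kappa-C|\mu|^2,\qquad\Delta(P,Q)\le C(\kappa+|\mu|^2).$$
This proves (ii), and Lemma 7 applies. □

### 4.2. Three experts

**Proof of Theorem 5(b).** Let $\mathcal Q$ consist of all exchangeable distributions. The range of three numbers is half the sum of their pairwise distances, and the expected range of $Z$ is twice its expected maximum. Hence
$$G(D)=(8\pi)^{-1/2}\sum_{i<j}\sqrt{D_{ij}}.$$
On $[0,1]$ the square root is strongly concave and has slope at least $\frac12$. Therefore
$$g(\bar P)-g(P)\ge c\big(|d(P)-d(\bar P)|^2+|\mu|^2\big).$$

Let $p_k$ be the probability that expert $k$ alone has loss $0$, and $q_k$ the probability that it alone has loss $1$. For distinct $i,j,k$,
$$(p_i-q_i)-(p_j-q_j)=\mu_i-\mu_j,\qquad(p_i+q_i)-(p_j+q_j)=d_{ik}-d_{jk}.$$
Thus $\|P-\bar P\|\le C(|d(P)-d(\bar P)|+|\mu|)$, and so $g(\bar P)-g(P)\ge c\|P-\bar P\|^2$. This gives (i), and also (ii) with $Q=\bar P$.

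It remains to maximize $\mathbb E\max S_T$ over $\mathcal Q$. Fix all loss vectors but one, and suppose that their sum has one, two or three leaders. The expected increase of the maximum caused by the remaining vector is, respectively,

- $0,\frac13,\frac23$ if it has one zero in a uniform position;
- $0,\frac13,\frac13$ if it has two zeros in uniform positions;
- $0,0,0$ if it is constant.

Every exchangeable distribution is a mixture of these types. Replacing the $T$ vectors one at a time shows that the first type is optimal. □

### 4.3. Four experts and Ising models

Let $K\ge4$ be even, and let $m_K$ be the expected maximum of $K$ independent standard Gaussians. Mulgund's theorem [9, Corollary 2.7] states that a centered Gaussian vector in $\mathbb R^K$ with variances at most $1$ has expected maximum at most $m_K\sqrt{K/(K-1)}$. Equality holds exactly for the covariance $\frac K{K-1}(I-\frac1K\mathbf 1\mathbf 1^\top)$.

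We apply this to $4\operatorname{Cov}(\ell)$. It shows that the largest width is
$$g(U)=\frac{m_K}2\sqrt{\frac K{K-1}},$$
and that a binary $P$ attains it exactly when it has the same first and second moments as $U$.

We need a quantitative local version. Call a binary vector *balanced* if it has $K/2$ ones, and let $P^\circ$ be $P$ conditioned on balanced vectors. Put
$$\varepsilon=\mathbb E\Big(\sum_k\ell_k-\frac K2\Big)^2,\qquad B=d(P^\circ)-d(U),\qquad|B|^2=\sum_{i<j}B_{ij}^2 .$$
Unbalanced vectors have probability at most $\varepsilon$, so $\|P-P^\circ\|\le2\varepsilon$.

**Lemma 8.** *If the first and second moments of $P$ are close enough to those of $U$, then $g(U)-g(P)\ge c(\varepsilon+|B|^2)$.*

**Proof.** A vector with $n$ ones has $n(K-n)$ disagreeing pairs. Hence $\sum_{i<j}d_{ij}(P)=K^2/4-\varepsilon$. Also $d(P)-d(U)=B+O(\varepsilon)$. Taylor's formula at the constant array $d(U)$ gives, for some $a>0$,
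$$g(P)\le G(d(P))=g(U)-a\varepsilon+\tfrac12G''(B,B)+o(\varepsilon+|B|^2).$$
It suffices to show that $G''(B,B)\le-c|B|^2$.

Regard $B$ as a symmetric matrix with zero diagonal. Its row sums vanish, because in a balanced vector every expert disagrees with exactly $K/2$ others. By homogeneity, $G''(B,B)$ is a fixed positive multiple of the second derivative at $\tau=0$ of the expected maximum of $N(0,I+\tau B)$.

Let $F_\tau$ be the distribution function of this vector. The expected maximum is $\int(\mathbb 1\{s>0\}-F_\tau(s\mathbf 1))\,ds$. The Gaussian heat equation gives $\partial_\tau F_\tau=\sum_{i<j}B_{ij}\partial_i\partial_jF_\tau$. Moreover $F_0(y)=\prod_k\Phi(y_k)$, where $\Phi$ is the standard normal distribution function.

Sum $B_{ij}B_{kl}$ over ordered pairs of two-element sets $\{i,j\},\{k,l\}$. Equal sets contribute $|B|^2$. Since the row sums vanish, sets sharing one index contribute $-2|B|^2$, and disjoint sets contribute $|B|^2$. The second derivative is therefore
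$$-|B|^2\int\big(\Phi\Phi''-(\Phi')^2\big)^2\,\Phi^{K-4}\,ds,$$
and the integral is positive. □

**Proof of Theorem 5(c).** Let $\mathcal Q=\{U\}$. The distribution $U$ is an Ising model, being the limit of the laws proportional to $\exp(-\lambda(\sum_k\ell_k-K/2)^2)$ as $\lambda\to\infty$.

Let $P\in\mathcal P$ have first and second moments close to those of $U$. We claim that
$$\|P-U\|\le C(\varepsilon+|B|+|\mu|).\tag{6}$$
Under $P^\circ$ we have $\mathbb E\ell_k=\frac12-\mu_k(P^\circ)$ and $2\,\mathbb E\ell_i\ell_j=\mathbb E\ell_i+\mathbb E\ell_j-d_{ij}(P^\circ)$. So these moments differ from those of $U$ by $O(\varepsilon+|B|+|\mu|)$. It remains to see that they control $P^\circ-U$.

For $K=4$, the six moments $\mathbb E\ell_i\ell_j$, $i<j$, are the six probabilities of $P^\circ$. For an Ising model with finite parameters, $P^\circ$ and $U$ belong to the exponential family on balanced vectors with statistics $\ell_i\ell_j$, $i\le j$. In a minimal parametrization, its mean map is a diffeomorphism onto an open set [16]. Thus $P^\circ$ is a Lipschitz function of its moments near those of $U$. The resulting bound passes to limits, and (6) follows.

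A maximizer of the width has $\varepsilon=|B|=|\mu|=0$, so (6) gives (i). The symmetrization of $P^\circ$ is $U$, so $\|\bar P-U\|\le2\varepsilon$. With (6), this gives $\Delta(P,U)\le C(\varepsilon+|B|^2+|\mu|^2)$. Now (ii) follows from Lemma 8, and Lemma 7 applies. □

## 5. The minimax regret for an even number of experts

For even $K\ge6$, the first two moments do not determine $U$ among all distributions, and Lemma 7 does not apply to the unrestricted class. We can still find the value of the game up to a vanishing term.

**Theorem 9.** *For every even $K\ge4$, as $T\to\infty$,*
$$V_T=\frac{m_K}2\sqrt{\frac{KT}{K-1}}+O\Big(\frac{\log T}{\sqrt T}\Big).$$

**Proof.** By Theorem 2 it suffices to estimate $W_T$, and by (2) we may restrict attention to fair binary $P$. By (3) and the equality case of Mulgund's theorem, we may also assume that the first two moments of $P$ lie in a small fixed neighborhood of those of $U$. Then $\Sigma$ is uniformly positive definite on $H$.

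For $y\in H$, put $h_m(y)=\mathbb E\max(S_{T-1-m}+\sqrt m\,Z+y)$ and $h=h_{T-1}$. Replacing the summands one at a time gives
$$R_T(P)-\sqrt T\,g(P)=\sum_{m=0}^{T-1}\mathbb E\big[h_m(x)-h_m(Z)\big].$$
By Lemma 1, $h_m-h$ is the convolution of $N(0,m\Sigma)$ with a function whose Lipschitz constant is $O((T-m)^{-1/2})$. For $m\ge1$, its third derivatives are thus $O(m^{-1}(T-m)^{-1/2})$. The vectors $x$ and $Z$ have equal first and second moments. Using the Lipschitz bound for $m=0$ and Taylor's formula otherwise, we see that replacing every $h_m$ by $h$ costs $O(T^{-1/2}\log T)$.

The function $h(y)=\sqrt{T-1}\,g_\Sigma(y/\sqrt{T-1})$ has fourth derivatives $O(T^{-3/2})$. Hence
$$R_T(P)=\sqrt T\,g(P)+\tfrac16\,\mathbb E\,\partial_x^3g_\Sigma(0)+O(T^{-1/2}\log T),\tag{7}$$
where $\partial_x$ is the derivative in the direction $x$.

For $\Sigma=\Sigma(U)$, the cubic form $y\mapsto\partial_y^3g_\Sigma(0)$ on $H$ is symmetric in the coordinates. It is therefore a multiple of $\sum_ky_k^3$, which vanishes at $y=x$ whenever $\ell$ is balanced. Taking $P=U$ in (7) gives the lower bound.

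In general $\Sigma-\Sigma(U)=O(\varepsilon+|B|)$, so the cubic term in (7) is $O(\varepsilon+|B|)$. By Lemma 8, for large $T$ the first two terms of (7) add up to at most
$$\sqrt T\,g(U)-c\sqrt T(\varepsilon+|B|^2)+C(\varepsilon+|B|)\le\sqrt T\,g(U)+O(T^{-1/2}).\qquad\square$$

## 6. Conclusions and open problems

Whatever the dependence between experts, no strategy improves on the worst-case expected regret of FL by more than $O(T^{-1/2})$. For associated experts, for three or four arbitrary experts, and for Ising models with an even number of experts, no strategy improves on binarized FL at all once $T$ is large. In particular, FL can be minimax when the cumulative losses are not sufficient.

**Open problems.** Exact minimaxity under arbitrary dependence remains open for $K\ge5$, where Theorem 2 leaves a vanishing gap. Our constants and the thresholds $T_0(K)$ come from compactness and are not explicit. The numerical example in [1] indicates that a threshold is needed for three arbitrary experts, but we do not know whether one is needed for associated experts. Finally, unlike the results of [1], ours concern only the expected regret. The pseudo-regret and the excess risk vanish on fair distributions, so they call for a different argument.

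## Appendix A. Proof of Lemma 1

Fix $k$ and let $Y$ be the vector $(x_j-x_k)_{j\ne k}$ minus its mean. Let $\Omega$ be its covariance, $X_n$ a sum of $n$ independent copies of $Y$, and $N_r\sim N(0,r\Omega)$. Put
$$\delta_n=\sup_a|\Pr(X_n\le a)-\Pr(N_n\le a)|,$$
with inequalities taken coordinatewise. As a function of the differences, $w_k$ lies between the indicators of an open orthant and its closure. The boundary has Gaussian measure zero, so it suffices to prove $\delta_n\le C/\sqrt n$. We use the classical method of compositions, with constants depending on $b$.

For $u$ in the range of $\Omega$, let $\rho=\rho(u)=|\Omega^{-1/2}u|$, using the pseudo-inverse. Differentiating the Gaussian density on this range gives, for bounded $f$ and $j\le3$,
$$|\partial_u^j\,\mathbb Ef(y+N_r)|\le C(\rho/\sqrt r)^j\sup|f|.\tag{A.1}$$
Let $n\ge4$ and $F_m(y)=\Pr(X_{n-1-m}+N_m+y\le a)$. Then
$$\Pr(X_n\le a)-\Pr(N_n\le a)=\sum_{m=0}^{n-1}\mathbb E\big[F_m(Y)-F_m(N_1)\big].$$

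By the one-dimensional Berry–Esseen theorem, a coordinate of $X_j$ falls in any unit interval with probability $O(j^{-1/2})$. So the term $m=0$ is $O(n^{-1/2})$. For $m\ge1$, it also follows that each coordinate of $X_{n-1-m}+N_{m/2}$ has a density bounded by $C/\sqrt n$. The distribution function of this vector is thus $C/\sqrt n$-Lipschitz. Applying (A.1) to the other half of $N_m$ gives
$$|\partial_u^{j+1}F_m|\le C|u|\,n^{-1/2}(\rho/\sqrt m)^j,\qquad j=0,1,2.\tag{A.2}$$

Let $r_m(u)$ be $F_m(u)$ minus its second-order Taylor polynomial at $0$. Only these remainders contribute to the terms $m\ge1$. With $\delta=\max_{n/4\le j<n}\delta_j$, we have
$$|r_m(u)|\le\frac{C|u|}{\sqrt n}\Big(1+\frac\rho{\sqrt m}\Big),\qquad|r_m(u)|\le\frac{C|u|\rho^2}{n^{3/2}}+\frac{C\rho^3\delta}{m^{3/2}}.$$
The first bound follows from (A.2), as does the second when $m>n/2$. For $m\le n/2$, apply (A.2) to $F_{n-1}$ and (A.1) to $F_m-F_{n-1}$, which is the $N_m$-smoothing of a function bounded by $\delta_{n-1-m}$.

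Fix $M\ge1$. Use the first bound for $m\le M\rho^2$ and the second for larger $m$:
$$\sum_m|r_m(u)|\le CM|u|\rho^2n^{-1/2}+CM^{-1/2}\rho^2\delta .$$
For both $u=Y$ and $u=N_1$ we have $\mathbb E\rho^2\le K$ and $\mathbb E|u|\rho^2\le C$. Therefore
$$\sqrt n\,\delta_n\le CM+CM^{-1/2}\max_{j<n}\sqrt j\,\delta_j .$$
Choose $M$ with $CM^{-1/2}\le\frac12$ and use induction on $n$. □

## Appendix B. Proof of Lemma 4

Let $u\in H$ be a unit vector, ordered so that $u_1\ge\dots\ge u_K$, and put $\psi(s)=g_\Sigma(su)$. Integration by parts gives
$$J(ru,\Sigma)=\int_0^r s\,(1-s/r)\,d\psi'(s).$$
It suffices to find uniform $r_0,c>0$ such that $\psi'$ increases at rate at least $c$ on $[0,r_0]$. Then $J(ru,\Sigma)\ge c\min(r,r_0)^2/6$.

For $j<K$, define
$$M_j(s)=\max_{k\le j}(Z_k+su_k)-\max_{k>j}(Z_k+su_k),\qquad q_j(s)=\Pr(M_j(s)\ge0).$$
For $\Sigma$ near $\Sigma_0$, ties have probability zero, and so
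$$\psi'(s)=u_K+\sum_{j<K}(u_j-u_{j+1})\,q_j(s).$$
For $\eta>0$ we have $M_j(s+\eta)\ge M_j(s)+\eta(u_j-u_{j+1})$. In particular, every $q_j$ is nondecreasing. Since $u_1-u_K\ge K^{-1/2}$, we may fix $j$ with $u_j-u_{j+1}\ge K^{-3/2}$.

The probability that a given coordinate of $Z+y$ is the unique maximum is lower semicontinuous in $(\Sigma,y)$, and it is positive at $(\Sigma_0,0)$. Hence, for some $r_0>0$, the values $q_j(s)$ stay uniformly away from $0$ and $1$ when $s\le r_0$ and $\Sigma$ is near $\Sigma_0$.

The Gaussian isoperimetric inequality [17] states that the $\epsilon$-neighborhood of a set of standard Gaussian measure $q$ has measure at least $\Phi(\Phi^{-1}(q)+\epsilon)$. The variable $M_j(s)$ is a $C$-Lipschitz function of a standard Gaussian vector. Consequently
$$q_j(s+\eta)\ge\Pr\big(M_j(s)\ge-\eta K^{-3/2}\big)\ge\Phi\big(\Phi^{-1}(q_j(s))+c\eta\big).$$
So $q_j$, and with it $\psi'$, increases at a uniformly positive rate on $[0,r_0]$. □

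## Appendix C. Proof of Lemma 6

Formula (1) defines $R_T$ as a polynomial on the complex measures of total mass one on $\{0,1\}^K$. Since $\Sigma(Q^*)$ is positive definite on $H$, the Gaussian density formula extends $g_\Sigma(v)$ holomorphically to complex $v$ and complex symmetric $\Sigma$ near $\Sigma(Q^*)$. For $P$ near $Q^*$, define
$$E_T(P)=T^{-1/2}R_T(P)-g(P)+J\big(\sqrt T\mu(P),\Sigma(P)\big).$$
We must show that $E_T(P_T)-E_T(Q_T)=o(\Delta(P_T,Q_T)+|v_T|^2)$.

The walk $S_t$ may be periodic. We split off the periodic part of $R_T$ and estimate it directly, and we handle the rest by complex analysis.

*Step 1: the splitting.* The walk lives on the lattice $\Lambda$ generated by the projections $\tilde e_k$ of the coordinate vectors onto $H$. The dual torus is $\mathbb T=H/2\pi(\mathbb Z^K\cap H)$, which we equip with normalized Haar measure. Let
$$\hat P(\xi)=\sum_\ell P(\ell)e^{-\mathrm i\xi\cdot\ell},\qquad\Gamma=\{\xi\in\mathbb T:e^{\mathrm i\xi_1}=\dots=e^{\mathrm i\xi_K}\}.$$
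The set $\Gamma$ is finite, and the common value of the $e^{\mathrm i\xi_k}$ is $1$ only at $\xi=0$.

The distribution $Q^*$ charges all permutations of some nonconstant vector. So for all $i\ne j$, it charges two vectors that differ by $e_i-e_j$. For probability distributions $P$ near $Q^*$, this yields
$$1-|\hat P(\xi)|^2\ge c\sum_{i<j}\big(1-\cos(\xi_i-\xi_j)\big)\ge c'\operatorname{dist}(\xi,\Gamma)^2.\tag{C.1}$$

Choose a smooth function $\beta$ on $\mathbb T$ that equals $1$ near $\Gamma\setminus\{0\}$, and on whose support all $e^{\mathrm i\xi_k}\ne1$. For $f\in\{\max,w_1,\dots,w_K\}$, Fourier inversion gives $\mathbb Ef(S_t)=A^0_t(f)+A^1_t(f)$, where
$$A^1_t(f)=\sum_{s\in\Lambda}f(s)\int_{\mathbb T}e^{-\mathrm i\xi\cdot s}\beta(\xi)\hat P(\xi)^t\,d\xi,$$
and $A^0_t$ has $1-\beta$ in place of $\beta$. Both series converge absolutely, by smoothness. Substituting in (1), whose term $t=0$ is zero, we obtain $R_T=R^0_T+R^1_T$.

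*Step 2: the periodic part.* Let $\nabla_kf(s)=f(s+\tilde e_k)-f(s)$. The function $\nabla_1\cdots\nabla_Kf$ has finite support. To see this, suppose that $s_j<\max s-1$. At all points $s+\sum_{k\in I}\tilde e_k$ with $j\notin I$, the difference $\nabla_jf$ takes the same value: $-1/K$ for $f=\max$, and $0$ otherwise. The remaining differences annihilate it. Only finitely many $s\in\Lambda$ have no such $j$.

Summation by parts now gives $A^1_t(f)=\int\psi_f\hat P^t\,d\xi$, with the bounded function
$$\psi_f(\xi)=\frac{\beta(\xi)}{\prod_k(e^{\mathrm i\xi_k}-1)}\sum_s(\nabla_1\cdots\nabla_Kf)(s)\,e^{-\mathrm i\xi\cdot s}.$$
Since $\dim\mathbb T=K-1\ge2$, (C.1) implies
$$\int\operatorname{dist}(\xi,\Gamma)^j\,|\hat P|^t\,d\xi\le C(t+1)^{-1-j/2},\qquad j=0,1,2.$$
At probability distributions near $Q^*$ we thus have $|A^1_t|\le C/t$, and $|\partial_\nu A^1_t|\le C\|\nu\|$ in every direction $\nu$.

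Suppose that $\bar\nu=0$. Then $\nu$ gives mass zero to the vectors with any given number of ones, so $\hat\nu$ vanishes on $\Gamma$. Hence $|\hat\nu(\xi)|\le C\|\nu\|\operatorname{dist}(\xi,\Gamma)$, which gives $|\partial_\nu A^1_t|\le C\|\nu\|/\sqrt t$ and $|\partial^2_\nu A^1_t|\le C\|\nu\|^2$.

Inserting these bounds in (1), we obtain
$$\begin{aligned}
|R^1_T(P)|&\le C(1+\log T),\\
|\partial_\nu R^1_T(P)|&\le C\|\nu\|&&\text{if }\mu(P)=\mu(\nu)=0,\\
|\partial^2_\nu R^1_T(P)|&\le C\big(1+T|\mu(P)|\big)\|\nu\|^2+C\sqrt T\,|\mu(\nu)|\,\|\nu\|&&\text{if }\bar\nu=0.
\end{aligned}\tag{C.2}$$

*Step 3: the main part is bounded on a complex neighborhood.* This is a stability estimate for convolution powers of complex measures, of the type in [18,19]. Fix a linear map $L$ from $H$ to real measures of mass zero, with $\mu(Lv)=v$. Use the coordinates
$$P=F+T^{-1/2}Lv,\qquad\mu(F)=0.$$
Let $\mathcal D$ be the set of complex pairs $(F,v)$ in which $F$ has mass one, $\mu(F)=0$, $\|F-Q^*\|<r$ and $|v|<1$. Here $r$ is small and fixed, and $T$ is large.

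Near $\xi=0$,
$$\log\hat P(\xi)=\mathrm i\,\xi\cdot v/\sqrt T-\tfrac12\xi^\top\Sigma(P)\xi+O(|\xi|^3),$$
and the real part of $\Sigma(P)$ is uniformly positive definite on $H$. On the rest of the support of $1-\beta$ we have $|\hat P|\le1-c$, by (C.1) for $Q^*$ and continuity. Write $|\xi|$ for the distance to $0$ in $\mathbb T$. On this support, for $1\le t\le T$, it follows that
$$|\hat P|^t\le Ce^{-ct|\xi|^2},\qquad|\nabla_\xi\hat P|\le C(|\xi|+t^{-1/2}).$$
Higher derivatives of $\hat P$ are bounded. The chain rule therefore gives, with a smaller $c$,
$$\big|\partial_\xi^\alpha\big((1-\beta)\hat P^t\big)\big|\le C_\alpha\,t^{|\alpha|/2}e^{-ct|\xi|^2}.$$
By integration by parts, the Fourier coefficient of $(1-\beta)\hat P^t$ at $s$ is bounded by $Ct^{-(K-1)/2}(1+|s|/\sqrt t)^{-K-1}$. Summing over $\Lambda$ gives $|A^0_t(w_k)|\le C$ and $|A^0_T(\max)|\le C\sqrt T$. As $|\mu|\le T^{-1/2}$, the functions
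$$E^0_T=E_T-T^{-1/2}R^1_T$$
are holomorphic in $(F,v)$ and uniformly bounded on $\mathcal D$.

*Step 4: convergence of derivatives.* Fix a real pair $(F,v)\in\mathcal D$ in which all entries of $F$ are positive. Then $P$ is a probability distribution for large $T$. Lemma 3(b), (3) and (C.2) show that $E^0_T(F,v)\to0$.

Such pairs form a nonempty open subset of the real points of $\mathcal D$, as one sees by mixing $Q^*$ with a little of the uniform distribution. By Montel's theorem and the identity theorem, $E^0_T\to0$ locally uniformly on $\mathcal D$. By Cauchy's estimates, its first and second derivatives in $(F,v)$ tend to zero uniformly near $(Q^*,0)$.

*Step 5: conclusion.* The segment from $Q_T$ to $\bar P_T$ consists of fair distributions. Step 4 and the second line of (C.2) give
$$E_T(\bar P_T)-E_T(Q_T)=o(\|\bar P_T-Q_T\|).$$

Now let $\nu=P_T-\bar P_T$, so that $\bar\nu=0$. Both $E_T$ and $\bar P_T$ are invariant under permutations of the experts. Hence $\partial_\nu E_T(\bar P_T)=\partial_{\bar\nu}E_T(\bar P_T)=0$.

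In the coordinates $(F,v)$, the direction $\nu$ is $(\nu-L\mu(\nu),v_T)$. On the segment from $\bar P_T$ to $P_T$, Step 4 and the third line of (C.2) give
$$|\partial^2_\nu E_T|\le o\big(\|\nu\|^2+|v_T|^2\big)+C\big(T^{-1/2}+|v_T|\big)\|\nu\|^2+CT^{-1/2}|v_T|\,\|\nu\|.$$
Since $v_T\to0$, Taylor's formula yields $E_T(P_T)-E_T(\bar P_T)=o(\|\nu\|^2+|v_T|^2)$. Adding the estimates for the two segments proves the lemma. □
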